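# When Is the Ground Truth a Stable Point of Asymmetric Projected Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Projected Gradient Descent (APGD) completes a Euclidean distance matrix by following a direction that is not a gradient. The true configuration is always a fixed point, but it need not attract. We find the sampling rate at which it starts to. For $n$ Gaussian points of any fixed covariance, the sharp threshold is $p=\log^2 n/n$, a factor $\log n$ above the threshold for unique recovery. Below it, the truth is unstable for every positive constant step size, and the incoherence projection does not help. For a family of light-tailed clouds with coherence $\mu$ in dimension $r$, the threshold is an explicit constant times $\mu r\log n/n$, and we determine the left edge of the spectrum of the linearized iteration. The spectral initializer has a separate sharp threshold, $p=\kappa^2\mu^2r^2/(4n)$, and the two coincide for standard Gaussian points. Conversely, APGD recovers an arbitrary configuration from $\mathcal O(\kappa^2n(\mu^2r^3+\mu r\log n))$ distances, with a step size free of $\mu$ and $r$.

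## I. Introduction

Let $x_1,\dots,x_n\in\mathbb R^r$ be the rows of a centered matrix $P^\star$ of rank $r$. Euclidean Distance Matrix Completion (EDMC) asks for $P^\star$, up to an orthogonal transformation, from some of the entries $D^\star_{ij}=|x_i-x_j|^2$. We assume that each pair is observed independently with probability $p$, and write $A$ for the adjacency matrix of the observed pairs.

### A. Preliminaries and Motivations

Let $J=I-\mathbf 1\mathbf 1^T/n$ and $g(G)_{ij}=G_{ii}+G_{jj}-2G_{ij}$. The APGD method of Li and Sun [1] moves a centered configuration $P$ against the pseudo gradient

$$\hat\nabla f(P)=-\tfrac1p\,J\big[A\circ(g(PP^T)-D^\star)\big]P.\tag{1}$$

Its expectation is the gradient of a well-conditioned factorization loss, and [1] proves linear convergence when $np\gtrsim\mu^2r^3\kappa^2\log n$. In their experiments, however, APGD needs many more samples than gradient descent on the least-squares loss, known as the s-stress. Li and Sun suggest that the direction (1) stabilizes only well above the information-theoretic limit.

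For the s-stress, the truth is a global minimizer, so the Hessian there is positive semidefinite. Nothing similar protects (1). This leads to the following question.

**Q1:** *At which sampling rate does the ground truth become a stable fixed point of APGD?*

### B. Related Work

Dual-basis guarantees for EDMC cover trace minimization [2], reweighted least squares [3], and Riemannian methods [4], [5]. The non-self-adjoint operator behind (1) is analyzed in [4]. More recent work treats the overparameterized s-stress landscape [6] and near-optimal non-convex completion of ordinary matrices [7]. These recovery guarantees are sufficient conditions. We know of no earlier instability result or sharp threshold for (1).

The benchmark comes from rigidity theory. Lew, Nevo, Peled and Raz [8] show that for $np\ge(1+\epsilon)\log n$, the sample graph is rigid and globally rigid in $\mathbb R^r$ with high probability. A generic cloud is then determined by the samples, and its s-stress Hessian is positive definite modulo rigid motions.

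The closest precedent for our method is Bandeira's theorem [9] that the extreme eigenvalue of a symmetric random Laplacian follows its extreme diagonal entry. Our operator is not normal, which requires a different argument (Section II-C). It is also well known that heavy rows can corrupt a spectral estimator [10]. We locate that effect exactly for EDMC.

### C. Major Contributions and Organization

- We answer Q1 with a sharp constant, which proves a precise form of the suggestion in [1].
- We find the sharp threshold of the one-step multidimensional scaling (OS-MDS) initializer.
- We improve the global guarantee of [1]. For Gaussian points, it now meets the stability threshold up to a constant.

| | APGD converges if $np\gtrsim$ | Gaussian case | Iterations per digit | Gaussian instability |
|---|---|---|---|---|
| Li and Sun [1] | $\kappa^2\mu^2r^3\log n$ | $\log^3n$ | $\mathcal O(\mu r\kappa^2)$ | not addressed |
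| This work | $\kappa^2(\mu^2r^3+\mu r\log n)$ | $\log^2n$ | $\mathcal O(\kappa^2)$ | $\log n\le np\le(1-\epsilon)\log^2n$ |

*Organization:* Section II states the results and derives the main theorem from three lemmas. Section III compares them with the experiments in [1], and Section IV concludes. The remaining proofs are in the appendices.

*Notation:* We put $L=\log n$, $d=np$ and $\Xi=A-p\mathbf 1\mathbf 1^T$. The Euclidean, spectral, Frobenius and largest-row norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$. The smallest real part of an eigenvalue of $M$ is $\mathfrak m(M)$. "W.h.p." means with probability tending to one. Constants $c,C$ may depend on the fixed model parameters, except in Appendices E and F, where they are absolute.

## II. Mathematical Setup and Main Result

Let $G^\star=P^\star P^{\star T}$ have nonzero eigenvalues $\sigma_1^\star\ge\dots\ge\sigma_r^\star$ and orthonormal eigenvectors $U^\star\in\mathbb R^{n\times r}$. Define

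$$\kappa=\sigma_1^\star/\sigma_r^\star,\qquad \mu=\tfrac nr\|U^\star\|_{2,\infty}^2,\qquad \omega_0=\sqrt{\mu r\sigma_1^\star/n}.$$

The solution set is $\mathcal S=\{P^\star\psi:\psi\in O(r)\}$, and distances to it are measured in Frobenius norm. APGD is the iteration

$$P_{k+1}=\Phi(P_k):=J\,\mathcal P_I\big(P_k-\eta\hat\nabla f(P_k)\big),\tag{2}$$

where $\mathcal P_I$ projects each row onto the ball of radius $\omega\in[\omega_0,\infty]$. The factor $J$ enforces the centering that [1] assumes throughout.

OS-MDS forms $\tilde G=-\frac1{2p}J(A\circ D^\star)J$. It keeps the positive parts of the $r$ largest eigenvalues to obtain $\hat G=\hat P\hat P^T$, and starts from $P_1=J\mathcal P_I(\hat P)$.

**The linearization.** The derivative of (1) at $P^\star$ is $2nJ\mathcal T$, where $\mathcal T$ acts on the rows $\Delta_i$ of $\Delta\in\mathbb R^{n\times r}$ by

$$(\mathcal T\Delta)_i=\frac1d\sum_jA_{ij}\,x_j\,(x_j-x_i)^T(\Delta_i-\Delta_j).$$

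It vanishes on the rigid motions $\mathbb V=\{\mathbf 1v^T+P^\star S:S^T=-S\}$. Let $\bar{\mathcal T}$ be the induced map on $\mathbb R^{n\times r}/\mathbb V$. The *stability margin* is $\mathfrak m^\star=\mathfrak m(\bar{\mathcal T})$.

**The random model.** Fix $r\ge2$, $a\in(1,\infty)$ and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_r)$ with $\gamma_1\ge\dots\ge\gamma_r>0$. Let $y_1,\dots,y_n$ be i.i.d., independent of $A$, with density proportional to $\exp(-(|y|/b)^a)$. The scale $b$ is chosen so that $\mathbb Eyy^T=I$. Put $x_i=\Gamma^{1/2}(y_i-\bar y)$, where $\bar y$ is the sample mean, and define

$$R=bL^{1/a},\qquad c_a=\frac{2a}{a+2}\Big(\frac2{a+2}\Big)^{2/a},\qquad d_\star=c_aR^2L,\qquad \phi(t)=\min_q\gamma_q(1-t).$$

Since $\max_i|y_i|/R\to1$ in probability, we have $\mu r=(1+o(1))R^2$. Also $\kappa\to\gamma_1/\gamma_r$. Gaussian clouds have $a=2$, $R^2=2L$ and $d_\star=\log^2n$.

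### A. Main Result

**Theorem II.1.** *In the random model, fix $\epsilon\in(0,1)$ and allow any $\omega\in[\omega_0,\infty]$.*

*(a) If $d/L\to\infty$ and $d\le L^5$, then in probability*

$$\mathfrak m^\star=\phi\big(\sqrt{d_\star/d}\big)+o\big(\sqrt{d_\star/d}\big).$$

*(b) If $d\ge(1+\epsilon)d_\star$, then w.h.p. $\mathfrak m^\star>0$. On this event, for all small enough $\eta>0$, APGD converges linearly to $\mathcal S$ from every centered point sufficiently near $\mathcal S$.*

*(c) If $L\le d\le(1-\epsilon)d_\star$, then w.h.p. $\mathfrak m^\star<0$. On this event, the following hold for every $\eta>0$.*

- *There is a neighborhood of $\mathcal S$ that the orbit of almost every centered starting point leaves.*
- *Add noise $\epsilon_kJZ_k$ to (2), where the $Z_k$ are independent standard Gaussian matrices and $(\epsilon_k)$ is any positive summable sequence. Then from every centered starting point, $\mathrm{dist}(P_k,\mathcal S)\to0$ has probability zero.*

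**Theorem II.2.** *In the random model, let $a<4$, $d/L\to\infty$ and $d\le L^5$. Put $d_{\rm s}=\frac14(\gamma_1/\gamma_r)^2R^4$ and fix $\epsilon\in(0,1)$. The following hold in probability.*

*(a) If $d\ge(1+\epsilon)d_{\rm s}$, then $\|\hat G-G^\star\|=o(\sigma_r^\star)$.*

*(b) If $d\le(1-\epsilon)d_{\rm s}$, then the last column $u$ of $U^\star$ satisfies $|\hat Gu|=o(\sigma_r^\star)$. Hence $\|\hat G-G^\star\|\ge(1-o(1))\sigma_r^\star$.*

**Theorem II.3.** *Let $P^\star$ be any fixed centered configuration of rank $r$, and let $\omega=\omega_0$ and $\beta>0$. Suppose*

$$d\ge C_\beta\,\kappa^2(\mu^2r^3+\mu r\log n),\qquad 0<\eta\le\frac1{100\kappa\sigma_1^\star}.$$

*With probability at least $1-n^{-\beta}$, APGD started from OS-MDS satisfies*

$$\mathrm{dist}(P_k,\mathcal S)^2\le(1-\eta\sigma_r^\star/2)^{k-1}\,\sigma_r^\star/16\qquad\text{for all }k\ge1.$$

Theorems II.2 and II.3 are proved in Appendices D and E. For Theorem II.1, we first remove the rigid motions. Let $\mathcal M=\mathcal B+\mathcal N+\mathcal K$, where $\mathcal B$ is block diagonal and

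$$\mathcal B_{ii}=\frac1d\sum_jA_{ij}x_j(x_j-x_i)^T,\qquad \mathcal N_{ij}=-\frac1d\,\Xi_{ij}\,x_j(x_j-x_i)^T,\qquad \mathcal K\Delta=\frac1nG^\star\Delta.$$

Substituting $A=\Xi+p\mathbf 1\mathbf 1^T$ gives

$$(\mathcal M-\mathcal T)\Delta=\frac1nP^\star(P^{\star T}\Delta-\Delta^TP^\star)+\frac1n\mathbf 1\Big(\sum_jx_jx_j^T\Delta_j\Big)^T\in\mathbb V.$$

Thus $\mathcal M$ preserves $\mathbb V$ and also induces $\bar{\mathcal T}$. Let $\Sigma_n=P^{\star T}P^\star/n$. Then $\mathcal M$ sends $\mathbf 1v^T$ to $\mathbf 1(\Sigma_nv)^T$, and sends $P^\star S$ to $P^\star(\Sigma_nS+S\Sigma_n)$ plus a translation. Therefore

$$\mathfrak m(\mathcal M)=\min\{\mathfrak m^\star,\lambda_{\min}(\Sigma_n)\}.\tag{3}$$

Now suppose $L\le d\le L^5$. Call the graph *typical* if $\|\Xi\|\le C\sqrt d$, every degree is within $3\sqrt{dL}$ of $d$, and at least $n/2$ degrees exceed $d/2$. This holds w.h.p. by Lemma F.1 and Chernoff's bound. All degrees are then at most $4d$. We condition on a typical graph and put

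$$z_i=\frac1d\sum_jA_{ij}y_j,\qquad \theta=R\sqrt{L/d}.$$

The block $\mathcal B_{ii}$ will be close to $\Gamma^{1/2}(I-z_iy_i^T)\Gamma^{1/2}$. Instability therefore comes from a distant point whose sampled neighbors lean toward it, so that $\langle z_i,y_i\rangle>1$.

**Lemma II.1.** *There is a number $\tau=\tau(A)$ with $c\theta\le\tau\le C\theta$, and with $\tau=(1+o(1))\sqrt{d_\star/d}$ if $d/L\to\infty$, such that the following holds. Fix $q$ with $\gamma_q(1-\tau)=\phi(\tau)$. Then w.h.p.*

$$\max_j|y_j||z_j|\le\tau,\qquad \min_i\|z_iy_i^T-\tau e_qe_q^T\|\le3\tau L^{-1/2}.\tag{4}$$

*Proof.* See Appendix A. ∎

Call a vertex $i$ *extremal* if $\|z_iy_i^T-\tau e_qe_q^T\|\le4\tau L^{-1/2}$. Given $i$, let $\mathcal M(s)$ be the operator obtained when $y_i$ is replaced by $(1+s)y_i$.

**Lemma II.2.** *There is a constant $c_1\in(0,1/2)$ and a set $\mathcal G$ of clouds, of probability $1-o(1)$, such that the following holds with $\delta=L^{-c_1}$. Every cloud in $\mathcal G$ satisfies (4), $\max_j|y_j|\le2R$ and $\mathfrak m(\mathcal M)\ge\phi(\tau)-\delta\tau$. Moreover, for each of its extremal vertices, the set*

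$$\{s\in[-L^{-2},L^{-2}]:\ \mathfrak m(\mathcal M(s))>\phi(\tau)+\sqrt\delta\,\tau\}$$

*has length at most $Ce^{-c/\sqrt\delta}$.*

*Proof.* See Appendix B. ∎

**Lemma II.3.** *Suppose $\|P^\star\|_{2,\infty}<\omega$. If $\mathfrak m^\star>0$, the conclusion about the iterates in Theorem II.1(b) holds. If $\mathfrak m^\star<0$, those in Theorem II.1(c) hold.*

*Proof.* See Appendix C. ∎

### B. Proof of Theorem II.1

First let $L\le d\le L^5$, and fix a typical graph. Partition the clouds into *cells* by fixing all directions $y_j/|y_j|$ and all integers $\lfloor L^4\log|y_j|\rfloor$.

Consider a cell that meets $\mathcal G$. Across it, each $z_iy_i^T$ varies by at most $CR^2L^{-4}$. This is $o(\tau L^{-1/2})$, because $\tau\ge cRL^{-2}$ and $R=o(L)$. By (4), some vertex $i$ is extremal throughout the cell.

Given the cell, the variables $\log|y_j|$ are independent. Each lies in an interval of length $L^{-4}$, with density proportional to $\exp(rt-(e^t/b)^a)$. The logarithmic derivative of this density is $O(L)$, so the density is at most $2L^4$.

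Now freeze every radius except $|y_i|$. If some value of $|y_i|$ gives a cloud in $\mathcal G$, apply Lemma II.2 to that cloud. If none does, this line contributes nothing to $\mathcal G$. Integrating, we obtain

$$\mathbb P\big(\mathcal G\cap\{\mathfrak m(\mathcal M)>\phi(\tau)+\sqrt\delta\,\tau\}\big)\le CL^4e^{-c/\sqrt\delta}\to0.$$

Hence w.h.p. $|\mathfrak m(\mathcal M)-\phi(\tau)|\le\sqrt\delta\,\tau$. We have $\phi(\tau)\le\gamma_r(1-\tau)$, and w.h.p. $\lambda_{\min}(\Sigma_n)=\gamma_r+O(n^{-1/3})$. So the minimum in (3) equals $\mathfrak m^\star$, and

$$\mathfrak m^\star=\phi(\tau)+o(\tau).\tag{5}$$

This proves (a). It also gives the signs in (b) and (c) when $d/L\to\infty$ and $d\le L^5$. If $d/L$ stays bounded, then $\tau\ge cR\to\infty$, and (5) is negative.

If $d>L^5$, the hypothesis of Theorem II.3 holds w.h.p. Apply (11) of Appendix E to $P^\star+s\Delta$ with $0\ne\Delta\perp\mathbb V$, and let $s\to0$. This gives $\langle\mathcal T\Delta,\Delta\rangle>0$, so $\mathfrak m^\star>0$. A general sequence $d(n)$ reduces to these cases by passing to subsequences.

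Finally, $|x_i|\le\omega_0$, and equality forces $x_i$ to be an eigenvector of $\Sigma_n$. For $r\ge2$, this is a nontrivial polynomial condition on the cloud, so it has probability zero. Lemma II.3 therefore applies. ∎

**Remark II.1.** For $a\ge2$ and fixed $r,\Gamma$, the hypothesis of Theorem II.3 reads $d\ge Cd_\star$. Global convergence and local stability then set in within a constant factor of each other. For $a\le2$, it reads $d\ge Cd_{\rm s}$, which is the order needed for a consistent initializer.

### C. Why a Norm Bound Is Not Enough

After a diagonal change of norm, $\mathcal N$ is small compared with the fluctuations of the blocks. That is enough for stability. It does not show that an unstable block produces an unstable eigenvalue, since there are nilpotent $N\times N$ matrices within $O(1/\log N)$ of a Hermitian matrix of norm one [11]. Our relative error $\delta$ is much larger than $1/\log n$.

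Lemma II.2 avoids this problem by moving one point outward until its eigenvalue is isolated. Subharmonicity then carries the conclusion back to all but an exponentially small set of positions of that point.

## III. Comparison with Numerical Experiments

We report no new experiments. Our theorems are asymptotic, but they bear on three observations in [1, Sec. III].

1. The Gaussian transition is fitted there by $p=10\log n/n$. By Theorem II.1(c), the truth is eventually unstable along every curve $p=C\log n/n$ with $C\ge1$. For $500\le n\le1500$, the extra logarithm varies only from about 6.2 to 7.3, so it is hard to detect.
2. The measured edges of APGD and OS-MDS agree. For the standard Gaussian points used there, $d_\star=d_{\rm s}=\log^2n$. The mechanisms are different: for anisotropic Gaussian points, $d_{\rm s}$ grows by $\kappa^2$ and $d_\star$ does not change.
3. Allowing negative step sizes improves recovery. This is consistent with an eigenvalue in the left half-plane, whose mode is amplified by every positive step.

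## IV. Conclusion and Discussion

For Gaussian points with $(1+\epsilon)\log n\le np\le(1-\epsilon)\log^2n$, the samples determine the configuration, and the s-stress has a nondegenerate minimum there. Yet the configuration is an unstable point of APGD. The extra logarithm therefore belongs to the direction (1) itself. Two questions remain open.

- Theorem II.1(c) allows a null set of exactly noiseless orbits to converge. We have not proved that the noiseless orbit from OS-MDS avoids this set.
- The constant in Theorem II.3 is not sharp. Convergence from OS-MDS may require a larger constant than local stability does.

## Appendix A: Proof of Lemma II.1

All probabilities are conditional on the typical graph. The vectors $y_i$ and $z_i$ are independent and rotation invariant. Put $N(t)=\sum_i\mathbb P(|y_i||z_i|>t)$, which is continuous for $t>0$, and choose $\tau$ with $N(\tau)=1/L$. A union bound gives the first half of (4).

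*Order of $\tau$:* For fixed $v\ge0$,

$$\mathbb P(|y_i|>v^{1/a}R)=n^{-v+o(1)}.\tag{6}$$

Since $d\ge L$, Bernstein's inequality for sub-exponential variables gives

$$\mathbb P\big(|z_i|>C\sqrt{L/d}\big)\le n^{-3}.\tag{7}$$

Together these imply $\tau\le C\theta$.

If $i$ has degree at least $d/2$, split its neighbors into $\lfloor L/8\rfloor$ groups, each of size at least $d/L$. In a group of size $m$, the first coordinates sum to more than $c\sqrt m$ with probability at least $1/4$. This holds uniformly in $m\ge1$, by symmetry, absence of atoms and the central limit theorem. Hence

$$\mathbb P\big(|z_i|>c\sqrt{L/d}\big)\ge4^{-L/8}\ge n^{-1/4}.$$

Also $\mathbb P(|y_i|>R/2)\ge n^{-1/2}$ for large $n$, by (6). So $N(c\theta)\ge n^{1/4}/2$ for a suitable $c$, and $\tau\ge c\theta$.

*The constant:* If $d/L\to\infty$, all degrees are $(1+o(1))d$. The moderate deviation principle for i.i.d. sums with finite exponential moments [12, Thm. 3.7.1] gives, uniformly in $i$ and for fixed $u\ge0$,

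$$\mathbb P\big(|z_i|>\sqrt{2uL/d}\big)=n^{-u+o(1)}.$$

Combining this with (6) over a fine grid of pairs $(u,v)$, we get, for fixed $h>0$,

$$N(h\theta)=n^{1-I(h)+o(1)},\qquad I(h)=\min\{u+v:\sqrt{2u}\,v^{1/a}\ge h\}.$$

The function $I$ is strictly increasing. It equals one when $h^2=\max_{0\le u\le1}2u(1-u)^{2/a}=c_a$. Thus $\tau=(1+o(1))\sqrt{c_a}\,\theta$, and $\sqrt{c_a}\,\theta=\sqrt{d_\star/d}$.

*An extremal vertex:* Let $\varepsilon=L^{-1/2}$. A change of variables in the density gives

$$\mathbb P(|y_i|>(1-\varepsilon)t)\ge(1-\varepsilon)^re^{\varepsilon(t/b)^a}\,\mathbb P(|y_i|>t).$$

Apply this with $t=\tau/|z_i|$, which is at least $cR$ outside the event in (7). It follows that

$$N((1-\varepsilon)\tau)\ge e^{c\sqrt L}\,(1/L-n^{-2}).$$

Let $X$ count the vertices for which $(1-\varepsilon)\tau<|y_i||z_i|\le\tau$ and the directions of $y_i$ and $z_i$ are both within $\varepsilon$ of $e_q$. The directions are uniform and independent of the lengths, so

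$$\mathbb EX\ge c\,\varepsilon^{2(r-1)}\big(N((1-\varepsilon)\tau)-N(\tau)\big)\ge e^{c'\sqrt L}.$$

Indicators at graph distance greater than two are independent. Hence $\mathrm{Var}\,X\le Cd^2\,\mathbb EX$. Since $d\le L^5$, Chebyshev's inequality gives $X\ge1$ w.h.p. Any vertex counted by $X$ satisfies the second half of (4). ∎

## Appendix B: Proof of Lemma II.2

### A. The Good Clouds

Put $\rho=L^{c_0}$ with $c_0=\frac13\min\{1/a,1-1/a\}$. Each of $\rho^2/R$, $\rho R/L$ and $\rho^{1-a}$ is $O(L^{-c})$. Let $H=\{j:|y_j|>\rho\}$. Define $\mathcal G$ by (4) and the following conditions:

$$\max_j|y_j|\le2R,\qquad |\bar y|\le n^{-1/3},\qquad \sum_j|y_j|^2\le2rn,\qquad |H|\le nL^{-20},$$

$$\max_j\sum_{l\in H}A_{jl}|y_l|\le CL\rho^{1-a},\qquad \max_j\Big\|\sum_{l\notin H}A_{jl}y_ly_l^T-dI\Big\|\le C(\sqrt{dL}+\rho^2L).\tag{8}$$

We check that these hold w.h.p. The quantity $\mathbb E[e^{(|y|/b)^a/2};\,|y|>\rho]$ is smaller than every power of $1/L$. The first line then follows from (6) and the Markov and Chebyshev inequalities.

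Since degrees are at most $4L^5$, the same estimate gives

$$\mathbb E\exp\Big(\tfrac12\sum_{l\in H}A_{jl}(|y_l|/b)^a\Big)\le2.$$

So w.h.p. all these sums are at most $4L$. On $H$ we have $|y_l|\le\rho^{1-a}|y_l|^a$, which proves the first part of (8). The second part is Bernstein's inequality for summands bounded by $\rho^2$, combined with the degree bounds.

### B. Reduction to the Diagonal Blocks

Fix a cloud in $\mathcal G$ and an extremal vertex $i$. The operator $\mathcal M(s)$ is a polynomial in $s$, and we now allow complex $s$ with $|s|\le1$. Put

$$t_j=\max\{|y_j|,\rho\},\qquad T=\mathrm{diag}(t_j),\qquad W=(T/\rho)^{1/2},$$

where $W$ acts on $\Delta$ by left multiplication. Then $|x_j(s)|\le Ct_j\le CR$.

*Bound on $\mathcal N$:* The $(j,l)$ block of $W\mathcal N(s)W^{-1}$ is

$$-\frac1d\,\sqrt{t_j}\,\Xi_{jl}\sqrt{t_l}\ \frac{x_l(s)}{t_l}\big(x_l(s)-x_j(s)\big)^T.$$

Each of its $r^2$ coordinate matrices is a sum of two matrices $d^{-1}D_1T^{1/2}\Xi T^{1/2}D_2$, with $D_1,D_2$ diagonal and $\|D_1\|\|D_2\|\le CR$.

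Split $T^{1/2}\Xi T^{1/2}$ according to $H$ and $H^c$. The three blocks other than $H\times H$ have norm at most $C\sqrt{\rho Rd}$. In the $H\times H$ block, the part coming from $A$ is symmetric and similar to the nonnegative matrix $(A_{jl}|y_l|)_{j,l\in H}$. Its norm is therefore at most the largest row sum, which (8) bounds. The part coming from $p\mathbf 1\mathbf 1^T$ has norm at most $2pR|H|\le1$. Hence

$$\|W\mathcal N(s)W^{-1}\|\le\frac{CR}d\big(\sqrt{\rho Rd}+L\rho^{1-a}+1\big)\le C\theta L^{-c}.$$

*Bound on $\mathcal B$:* This operator commutes with $W$. By (8) and $d\ge L$,

$$\Big\|\frac1d\sum_lA_{jl}y_ly_l^T-I\Big\|\le C\theta\big(\rho^2/R+\rho^{1-a}\big).$$

Centering changes each block by $O(Rn^{-1/3})$. Moving $y_i$ changes a block $j\ne i$ by $O(R^2/d)$, which is $O(\theta R/L)$. So, up to errors $C\theta L^{-c}$,

$$\mathcal B_{jj}(s)=\Gamma^{1/2}(I-z_jy_j^T)\Gamma^{1/2}\quad(j\ne i),\qquad \mathcal B_{ii}(s)=\Gamma-(1+s)\tau\gamma_qe_qe_q^T.\tag{9}$$

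*Bound on $\mathcal K$:* Let $P'$ be $P^\star$ with row $i$ set to zero. Then $\|W^{\pm1}P^\star(s)-P'\|_F^2\le CR^3(|H|+1)$ and $\|P'\|\le C\sqrt n$. Thus $W\mathcal K(s)W^{-1}$ is within $L^{-8}$ of left multiplication by $P'P'^T/n$.

Let $\mathcal M_0$ be the sum of this last operator and the blocks on the right of (9) at $s=0$. Let $v$ be the unit vector $e_i\otimes e_q$. For small enough $c_1$ and large $n$, we have proved

$$\big\|W\mathcal M(s)W^{-1}-(\mathcal M_0-s\tau\gamma_qvv^T)\big\|\le\delta\tau\qquad(|s|\le1).\tag{10}$$

### C. The Leftmost Eigenvalue

Write $\phi=\phi(\tau)$. By (4) and $P'P'^T\succeq0$, the Hermitian part of $\mathcal M_0$ is at least $\phi I$. So (10) gives

$$\mathfrak m(\mathcal M(s))\ge\phi-\delta\tau-|s|\tau\gamma_q.$$

At $s=0$, this is the lower bound in the lemma.

Both $\mathrm{span}(v)$ and $v^\perp$ are invariant under $\mathcal M_0$, and $\mathcal M_0v=\phi v$. Take $s_0=5\delta/\gamma_q$. Then $\mathcal M_0-s_0\tau\gamma_qvv^T$ has the eigenvalue $\phi-5\delta\tau$, while its Hermitian part on $v^\perp$ is still at least $\phi I$. On the circle of radius $2\delta\tau$ about that eigenvalue, its resolvent has norm at most $1/(2\delta\tau)$. No eigenvalue can cross this circle as the error in (10) is switched on. Hence $\mathfrak m(\mathcal M(s_0))\le\phi$.

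On the unit disc, define

$$u(w)=26+\frac{\mathfrak m(\mathcal M(s_0+4s_0w))-\phi}{\delta\tau}.$$

The two bounds above give $u\ge0$ and $u(0)\le26$. By Lemma F.3, $u$ is continuous and superharmonic. By Lemma F.4, the set of $w\in[-\frac12,\frac12]$ with $u(w)\ge\delta^{-1/2}$ has length at most $Ce^{-c/\sqrt\delta}$. The corresponding values of $s$ fill $[-s_0,3s_0]$, which contains $[-L^{-2},L^{-2}]$. ∎

## Appendix C: Proof of Lemma II.3

We use the cone argument behind the stable manifold theorem, which also underlies saddle avoidance results such as [13].

For centered $P$, let $\psi(P)$ be a measurable choice of minimizer of $\|P-P^\star\psi\|_F$ over $O(r)$. Put $\pi(P)=P\psi(P)^T-P^\star\in\mathbb V^\perp$. By polar decomposition, $(\pi,\psi)$ is a diffeomorphism from a neighborhood of $\mathcal S$ onto a ball of $\mathbb V^\perp$ times $O(r)$.

Near $\mathcal S$, the projection $\mathcal P_I$ is inactive. Also $\Phi(P\psi)=\Phi(P)\psi$. Thus $\Delta^k=\pi(P_k)$ obeys the smooth recursion

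$$\Delta^{k+1}=\pi\big(\Phi(P^\star+\Delta^k)+E_k\big),$$

where $E_k=0$ without noise and $E_k=\epsilon_kJZ_k\psi(P_k)^T$ with noise. Its derivative in $\Delta^k$ at the origin is $I-2n\eta\bar{\mathcal T}$.

If $\mathfrak m^\star>0$, this derivative has spectral radius below one for small $\eta$. The noiseless recursion is then a local contraction in a suitable norm.

If $\mathfrak m^\star<0$, the derivative has an eigenvalue of modulus above one for every $\eta>0$. Split $\mathbb V^\perp=\mathbb H_+\oplus\mathbb H_-$ into the spectral subspaces for moduli above one and at most one. Choose norms in which the derivative expands $\mathbb H_+$ by at least $\lambda$ and $\mathbb H_-$ by at most $\lambda'$, with $\lambda>\lambda'>1$.

Take $\zeta>0$ small. Consider two orbits in the $\zeta$-ball driven by the same $E_k$, with $\|E_k\|_F\le\zeta$. If their difference $h$ satisfies $\|h_+\|\ge\|h_-\|$, this inequality persists, and $\|h_+\|$ grows by at least $(\lambda+\lambda')/2$ per step. So for fixed $(E_k)$, each translate of $\mathbb H_+$ contains at most one point whose orbit stays in the ball. By Fubini's theorem, these points form a null set. Taking $E_k=0$ proves the first claim.

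With noise, rotation invariance shows that $(E_k)_{k\ge K}$ is independent of $P_K$. For $K\ge2$, the matrix $P_K$ has a density on the centered matrices. Hence the event that $\|\Delta^k\|_F\le\zeta$ and $\|E_k\|_F\le\zeta$ for all $k\ge K$ has probability zero. Since $E_k\to0$ almost surely, a union over $K$ proves the second claim. ∎

## Appendix D: Proof of Theorem II.2

Write $\tilde G/n=G^\star/n+E$, where $E=-\frac1{2d}J(\Xi\circ D^\star)J$. Put

$$\ell=\frac{\gamma_1R^2}{2\sqrt d}=\gamma_r\sqrt{d_{\rm s}/d}.$$

*The extreme eigenvalues of $E$:* Fix a small $\zeta>0$, and now let $H=\{i:|y_i|>\zeta R\}$. Vertices belong to $H$ independently, with probability at most $n^{-\zeta^a/2}$. Balls of radius two in the graph have $O(L^{10})$ vertices, so w.h.p. each contains $O_\zeta(1)$ vertices of $H$. Also, since $n^5p^6\to0$, w.h.p. no two vertices have three common neighbors.

It follows that $\|A_{HH}\|=O_\zeta(1)$ and $A_{H^cH}^TA_{H^cH}=d(I+o(1))$. As $p\sqrt{n|H|}\to0$, the same statements hold for $\Xi$.

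Let $Q=\mathrm{diag}(|x_i|^2)_{i\in H}$. Expand $D^\star_{ij}=|x_i|^2+|x_j|^2-2x_i^Tx_j$ and apply Lemma F.2(a) to each block. In the order $H,H^c$, this gives

$$\Xi\circ D^\star=\begin{pmatrix}0&Q\,\Xi_{HH^c}\\ \Xi_{H^cH}\,Q&0\end{pmatrix}+O\big(\zeta R^2\sqrt d\big)+O_\zeta(R^2).$$

The displayed block matrix has nonzero eigenvalues $\pm(1+o(1))\sqrt d\,|x_i|^2$ for $i\in H$. The $r+1$ largest values of $|x_i|^2$ are all $(1+o(1))\gamma_1R^2$. Using interlacing for the compression by $J$, and then letting $\zeta\to0$, we find that $\|E\|$ and the $r$-th largest eigenvalue $\lambda_r(E)$ are both $(1+o(1))\ell$.

*Decoupling from the signal:* Averaging over the graph gives

$$\mathbb E_A\|(\Xi\circ D^\star)U^\star\|_F^2\le p\sum_{i,j}(D^\star_{ij})^2|U^\star_j|^2.$$

This is $O(d)$ w.h.p., because $|U_j^\star|^2\le C|x_j|^2/n$. Hence $\|EU^\star\|\to0$ in probability.

*Part (a):* Let $\Pi=I-U^\star U^{\star T}$. Then $\tilde G/n=G^\star/n+\Pi E\Pi+o(1)$. The leading $r$-dimensional eigenspace of $G^\star/n+\Pi E\Pi$ is the range of $U^\star$, with gap at least $\gamma_r-\ell-o(1)$. This gap is bounded away from zero, so the Davis–Kahan theorem gives $\hat G/n=G^\star/n+o(1)$.

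*Part (b):* Since $G^\star\succeq0$, each retained eigenvalue $\lambda$ of $\tilde G$ is at least $n\lambda_r(E)\ge(1+\epsilon/4)\sigma_r^\star$. Its unit eigenvector $v$ satisfies

$$\lambda\,|v^Tu|=\frac{\lambda}{\lambda-\sigma_r^\star}\,n\,|v^TEu|=o(n).$$

Summing over the $r$ retained eigenvectors gives $|\hat Gu|=o(n)=o(\sigma_r^\star)$. ∎

## Appendix E: Proof of Theorem II.3

We follow the regularity-condition scheme of [1], and separate factors as in [14]. The gain comes from isolating the terms that act on a single row, since only these need a logarithm.

### A. The Sampling Error

Let $P$ be centered, with $\|P\|_{2,\infty}\le2\omega_0$. Rotate it so that $P^\star$ is its nearest point in $\mathcal S$, and put $\Delta=P-P^\star$. Then $|\Delta_i|\le3\omega_0$, and

$$\hat\nabla f(P)=2(PP^T-G^\star)P-\tfrac1pJF,$$

$$F_i=\sum_j\Xi_{ij}(x_j+\Delta_j)\,\langle2x_i+\Delta_i-2x_j-\Delta_j,\ \Delta_i-\Delta_j\rangle.$$

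Every monomial in this expansion has one of the forms

$$\sum_j\Xi_{ij}u_j\langle v_j,w_j\rangle,\qquad \Big(\sum_j\Xi_{ij}u_jv_j^T\Big)w_i,\qquad \Big(\sum_j\Xi_{ij}u_j\Big)\langle v_i,w_i\rangle,$$

where each of $u,v,w$ is $x$ or $\Delta$. Suppose a factor indexed by $j$ is $\Delta_j$. Apply $\Xi$ to the array indexed by $j$, and bound the other two factors by $3\omega_0$. The contribution to $\|F\|_F$ is at most $C\omega_0^2\|\Xi\|\|\Delta\|_F$.

The monomials with no factor $\Delta_j$ add up to

$$\Big[\Big(\sum_j\Xi_{ij}x_j\Big)(2x_i+\Delta_i)^T-2\sum_j\Xi_{ij}x_jx_j^T\Big]\Delta_i.$$

The two sums here do not depend on $P$. By Lemma F.1, with probability at least $1-n^{-\beta}$, we have $\|\Xi\|\le C'_\beta\sqrt d$ and, for all $i$,

$$\omega_0\Big|\sum_j\Xi_{ij}x_j\Big|+\Big\|\sum_j\Xi_{ij}x_jx_j^T\Big\|\le C'_\beta\Big(\omega_0\sqrt{p\sigma_1^\star(r+L)}+\omega_0^2L\Big).$$

The deterministic terms with $j=i$ are absorbed in $\omega_0^2L$. Since $\omega_0^2/p=\mu r\sigma_1^\star/d$, we obtain, uniformly in $P$,

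$$\frac{\|F\|_F}p\le C''_\beta\sigma_1^\star\Big(\frac{\mu r}{\sqrt d}+\sqrt{\frac{\mu r(r+L)}d}+\frac{\mu rL}d\Big)\|\Delta\|_F\le\frac{\sigma_r^\star}2\|\Delta\|_F.$$

### B. Contraction and Initialization

Suppose also that $\|\Delta\|_F^2\le\sigma_r^\star/16$. Put $X=\Delta P^{\star T}+P^\star\Delta^T$. Since $\Delta^TP^\star$ is symmetric, $\|X\|_F^2\ge2\sigma_r^\star\|\Delta\|_F^2$. As in [1],

$$\langle2(PP^T-G^\star)P,\Delta\rangle=\langle X+\Delta\Delta^T,X+2\Delta\Delta^T\rangle\ge\tfrac58\|X\|_F^2-4\|\Delta\|_F^4\ge\sigma_r^\star\|\Delta\|_F^2.$$

Also $\|2(PP^T-G^\star)P\|_F\le6\sigma_1^\star\|\Delta\|_F$. Therefore

$$\langle\hat\nabla f(P),\Delta\rangle\ge\tfrac12\sigma_r^\star\|\Delta\|_F^2,\qquad \|\hat\nabla f(P)\|_F\le7\sigma_1^\star\|\Delta\|_F.\tag{11}$$

Both $\mathcal P_I$ and $J$ are nonexpansive and fix every point of $\mathcal S$. Hence

$$\mathrm{dist}(\Phi(P),\mathcal S)^2\le(1-\eta\sigma_r^\star+49\eta^2\sigma_1^{\star2})\|\Delta\|_F^2\le(1-\eta\sigma_r^\star/2)\|\Delta\|_F^2.$$

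The new iterate is centered and has rows of norm at most $2\omega_0$, so the argument repeats.

For the first iterate, Lemma F.2(a) gives $\|\Xi\circ D^\star\|\le4\omega_0^2\|\Xi\|$. By Weyl's inequality,

$$\|\hat G-G^\star\|\le2\|\tilde G-G^\star\|\le4C'_\beta\,\sigma_1^\star\mu r/\sqrt d.$$

The matrix $\hat G-G^\star$ has rank at most $2r$. Lemma F.2(b) and $d\ge C_\beta\kappa^2\mu^2r^3$ now give $\mathrm{dist}(P_1,\mathcal S)^2\le\sigma_r^\star/16$. ∎

## Appendix F: Supporting Lemmas

**Lemma F.1.** *The following concentration bounds hold.*

*(a) ([15, Cor. 3.12]) If $d\ge L$, then $\|\Xi\|\le C_\beta\sqrt d$ with probability at least $1-n^{-\beta}$.*

*(b) (Talagrand's inequality [16]) Let $X_j$ be independent centered vectors with $|X_j|\le B$, and let $V=\sum_j\mathbb EX_jX_j^T$. With probability at least $1-e^{-t}$, we have $|\sum_jX_j|\le C(\sqrt{\mathrm{tr}\,V}+\sqrt{\|V\|t}+Bt)$.*

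*(c) (Matrix Bernstein [17]) Let $X_j$ be independent centered symmetric $r\times r$ matrices with $\|X_j\|\le B$, and let $V=\sum_j\mathbb EX_j^2$. With probability at least $1-2re^{-t}$, we have $\|\sum_jX_j\|\le C(\sqrt{\|V\|t}+Bt)$.*

**Lemma F.2.** *(a) (Schur) $\|M\circ(XY^T)\|\le\|M\|\,\|X\|_{2,\infty}\|Y\|_{2,\infty}$.*

*(b) ([18, Lemma 5.4]) For every $P\in\mathbb R^{n\times r}$, we have $2(\sqrt2-1)\,\sigma_r^\star\,\mathrm{dist}(P,\mathcal S)^2\le\|PP^T-G^\star\|_F^2$.*

**Lemma F.3** (Vesentini; see [19, Sec. 6.4]). *The logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $e^{-M(s)}$, this shows that the continuous function $\mathfrak m(M(s))$ is superharmonic whenever $M(s)$ is holomorphic.*

The last lemma is a classical estimate of Cartan type. We include a proof for completeness.

**Lemma F.4.** *Let $u\ge0$ be continuous and superharmonic on the unit disc, with $u(0)\le K$. Then $E=\{x\in[-\frac12,\frac12]:u(x)\ge t\}$ has length at most $4e^{1-t/(5K)}$.*

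*Proof.* The Riesz decomposition [19] gives $u=h+\int G(\cdot,w)\,d\nu(w)$. Here $h\ge0$ is harmonic, $\nu$ is a positive measure, and $G(x,w)=\log|(1-\bar wx)/(x-w)|$.

For $|x|\le\frac12$, Harnack's inequality gives $h(x)\le3h(0)$. It also gives $G(x,w)\le5G(0,w)$ when $|w|\ge\frac34$.

Suppose $E$ has length $\ell>0$. Since $G(x,w)\le\log(2/|x-w|)$, the average of $G(\cdot,w)$ over $E$ is at most $\log(4e/\ell)$. For $|w|<\frac34$, we have $G(0,w)\ge\log\frac43>\frac15$. Averaging $u$ over $E$ therefore gives $t\le5\log(4e/\ell)\,u(0)$. ∎
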